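# Note—Moving the Randomness from Demand to Production in the Generalized Market Area Problem

Claude

*Autonomous unpublished manuscript*

Todd solved the generalized market area problem for a continuum of demand and a convex production cost. Suppose instead that unit orders arrive as a Poisson process. We assume finite capacities, an outside source for any shortfall, and a production cost that is the convex envelope of its values at integer points. We ask when one random production cost gives the continuous problem exactly the expected optimal cost of the Poisson problem, in every market. This happens if and only if the supply at each generic price is replaced by independent gamma variables with the same means and unit scale. The largest dual solutions of the two problems then have the same distribution. Such a random cost exists for every separable cost. For a cost that is strictly convex on the integer points, it exists only if that cost comes from a pool of unit suppliers with linear delivery charges.

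(PROGRAMMING–STOCHASTIC; INVENTORY/PRODUCTION)

## 1. Introduction

In the generalized market area problem of Lowe and Hurter [7], a firm chooses how much to make at each of $n$ plants and which customers each plant serves. Todd [13] reduced it to a concave maximization over $n$ prices, and observed that the production cost need not be separable.

Both papers treat demand as a continuum. If the density is really the intensity of individual orders, the continuous problem is only an approximation. This note asks whether the error can be removed completely by randomizing the production cost, without looking at the market. We give a necessary and sufficient condition, and find that for this question separability matters.

The closest result we know is due to Xu [15, Theorem 2]. The expected cost of matching $n$ independent, identically distributed points to $n$ fixed targets is $n$ times the expected cost of the continuous problem with uniform Dirichlet target masses. Exact laws of extreme dual solutions are also known in two special models: Dempster's random polytopes [3], [5], and assignment with independent exponential costs [9]. In these results the production levels are fixed in advance. Here they are optimized under a possibly nonseparable cost. We obtain the law of the prices in every market and characterize all randomizations that work.

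Let $S$ be a compact subset of Euclidean space with demand density $\Delta$, and let $f_i$ be the continuous unit transportation cost from plant $i$. Random demand can exceed any capacity, so we add an outside source, indexed $0$, which serves any amount at unit cost $f_0$. Subtracting $f_0$ from every $f_i$, we may take $f_0=0$.

Only the image $\mu$ of $\Delta\,dx$ under $(f_1,\dots,f_n)$ matters. We therefore call any finite, compactly supported Borel measure $\mu$ on $R^n$ a *market*. Its total mass is not normalized. Put $I=\{0,1,\dots,n\}$, let $e_1,\dots,e_n$ be the unit vectors, and set $e_0=0$ and $\mathbf 1=\sum_i e_i$. Vectors of prices or transportation costs have zeroth coordinate $0$. Define

$$\phi_u(a)=\min_{i\in I}\{a_i+u_i\},\qquad \theta_\mu(u)=\int\phi_u\,d\mu .$$

The function $\theta_\mu$ is concave, nondecreasing and nonpositive.

A *cost* is a closed convex function $c:R^n\to R\cup\{+\infty\}$ with $c(0)=0$ whose effective domain is a bounded subset of $R^n_+$. Its conjugate $c^*(u)=\max_z\{u\cdot z-c(z)\}$ is finite, nondecreasing and nonnegative. If $\sigma_i(a)$ is the fraction of the demand at $a$ served by plant $i$, the market area problem is

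$$\min\Big\{\int a\cdot\sigma\,d\mu+c\Big(\int\sigma\,d\mu\Big)\ \Big|\ \sigma\geqslant0,\ \sum_{i=1}^n\sigma_i\leqslant1\Big\}. \tag{P}$$

Its optimal value is

$$v(\mu,c)=\sup_{u\in R^n}\{\theta_\mu(u)-c^*(u)\}. \tag{D}$$

This is the duality of [13, Theorem 3]. Since $\theta_\mu$ and $c^*$ are finite, Fenchel's theorem [11, Theorem 31.1] gives it for every market. We use only the form (D).

Throughout, the true cost $c$ satisfies

ASSUMPTION A. $c$ is the convex envelope of its values at integer points, and $c(e_i)<\infty$ for all $i$.

Thus $c^*$ is piecewise linear. We call the interiors of its pieces *cells*. On each cell the *supply* $\nabla c^*$ is a nonnegative integer vector. When all prices are sufficiently negative, both $c^*$ and the supply vanish.

Let $\eta_\mu$ be the Poisson process of intensity $\mu$, regarded as a market made of unit atoms. As in (P), an order may be split between plants. By a *random cost* we mean a randomly chosen cost $\tilde c$ such that each $\tilde c^*(u)$ is a random variable. It need not satisfy Assumption A.

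DEFINITION. A random cost $\tilde c$ is a *surrogate* for $c$ if, for every market $\mu$,

$$\mathbf E\,v(\eta_\mu,c)=\mathbf E\,v(\mu,\tilde c). \tag{1}$$

In §§2 and 3 we prove that $\tilde c$ is a surrogate exactly when it satisfies the following condition. Gamma variables have unit scale, and shape $0$ means the constant $0$.

CONDITION G. For every $u$ in a cell with supply $k$, the function $\tilde c^*$ is almost surely differentiable at $u$, and the coordinates of $\nabla\tilde c^*(u)$ are independent gamma variables with shapes $k_1,\dots,k_n$.

In §4 we study which nonseparable costs allow this condition to be met.

## 2. Preliminary Lemmas and Necessity

We first check that nothing depends on our having enlarged the class of markets.

LEMMA 1. *If* (1) *holds for all markets of finite support, or for all markets with bounded continuous densities that satisfy Assumption* 1 *of* [13] (*ties have measure zero*), *then it holds for all markets.*

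PROOF. We have $|\phi_u(a)-\phi_u(a')|\leqslant\|a-a'\|_\infty$. Hence moving all mass by at most $\epsilon$ changes each side of (1) by at most $\epsilon\mu(R^n)$. Every market can be moved in this way to one of finite support. Each atom $a$ can in turn be replaced by a separate copy of $[0,1]$, with constant density and $f_i(x)=a_i+i\epsilon x/n$. In the resulting market ties have measure zero. ∎

THEOREM 1 (NECESSITY). *Every surrogate satisfies Condition* G.

PROOF. Fix $p\in R^n$ and $\epsilon>0$, and let $\nu$ be a market supported on $\{a\geqslant-p-\epsilon\mathbf 1\}$. For any cost $\hat c$, the value $v(\nu+L\delta_{-p},\hat c)$ is nonpositive and nonincreasing in $L$. Once $L\geqslant\mathbf 1\cdot z$ throughout the domain of $\hat c$, it equals

$$\max\{\theta_\nu(u)-\hat c^*(u)\mid p\leqslant u\leqslant p+\epsilon\mathbf 1\}. \tag{2}$$

To see this, raise each $u_i<p_i$ to $p_i$. This gains $L\max_i(p_i-u_i)_+$ from the atom at $-p$, and increases $\hat c^*$ by no more. Lowering each $u_i>p_i+\epsilon$ to $p_i+\epsilon$ then leaves the demand terms unchanged and does not increase $\hat c^*$.

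Let $L\to\infty$ in (1). By monotone convergence, (2) has the same expectation for the pair $(\eta_\nu,c)$ as for $(\nu,\tilde c)$.

Taking $\nu=0$ gives $\mathbf E\,\tilde c^*(p)=c^*(p)$ for every $p$. If $u$ and $u'$ lie in one cell, the nonnegative variable $\tilde c^*(u)+\tilde c^*(u')-2\tilde c^*((u+u')/2)$ therefore has mean zero. Using rational pairs and continuity, we see that $\tilde c^*$ is almost surely affine on every cell.

Now let the box in (2) lie in a cell where $c^*$ and $\tilde c^*$ have gradients $k$ and $Y$. Give $\nu$ mass $t_i$ at $-p-\epsilon e_i$ for $i=1,\dots,n$, and mass $s$ at $-p-\epsilon\mathbf 1$. If $\hat c^*$ has constant gradient $y$ on the box, the substitution $u=p+\epsilon w$ turns (2) into $-\hat c^*(p)-\epsilon M$, where

$$M=\min_{w\in[0,1]^n}\Big\{y\cdot w+\sum_i t_i(1-w_i)+s\big(1-\min_{i\geqslant1}w_i\big)\Big\}.$$

Rounding $w$ at a uniform random threshold preserves the mean of the objective. So the minimum is attained at a $0$–$1$ vector, and

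$$M=\sum_i\min\{t_i,y_i\}+\min\Big\{s,\sum_i(y_i-t_i)_+\Big\}.$$

Subtracting the case $s=0$, we obtain

$$\mathbf E\min\Big\{s,\sum_i(Y_i-t_i)_+\Big\}=\mathbf E\min\Big\{N_*,\sum_i(k_i-N_i)_+\Big\},$$

where $N_*,N_1,\dots,N_n$ are independent Poisson variables with means $s,t_1,\dots,t_n$. Divide by $s$ and let $s\downarrow0$. Taking complements gives

$$\mathbf P(Y\leqslant t)=\prod_i\mathbf P(N_i\geqslant k_i)\qquad\text{for all }t\geqslant0 .$$

The $i$th factor is the gamma distribution function of shape $k_i$ at $t_i$. Since $Y\geqslant0$, the theorem follows. ∎

For the converse we need some structure. Call a continuous function *graphic* if it is locally affine outside finitely many hyperplanes of the form $u_i-u_j=\text{constant}$, with $i,j\in I$. Each function $u\mapsto\phi_u(a)$ is graphic.

When a convex graphic function crosses such a hyperplane with $u_i-u_j$ increasing, its gradient jumps by a nonnegative multiple of $e_i-e_j$. Each partial derivative is thus nonincreasing in the other variables, so the function is submodular [14]. This is the familiar geometry of gross substitutes [1], [8].

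LEMMA 2. *Suppose Condition* G *holds. Then $\tilde c^*$ is almost surely affine on each cell, both $c^*$ and $\tilde c^*$ are graphic, and $v(\mu,\tilde c)$ is integrable. If $\mu\neq0$, then almost surely* (D) *has a coordinatewise largest solution $U(\mu)$ for the pair $(\eta_\mu,c)$, and a largest solution $\tilde U(\mu)$ for the pair $(\mu,\tilde c)$.*

PROOF. For $u,u'$ in one cell, $(\nabla\tilde c^*(u)-\nabla\tilde c^*(u'))\cdot(u-u')$ is nonnegative with mean zero. Hence $\tilde c^*$ is almost surely affine on the segment $[u,u']$. Rational pairs and continuity give the first claim.

Take two cells with a common wall. Let their supplies be $k,k'$ and their random gradients $Y,Y'$. Both $d=k'-k$ and $Y'-Y$ are normal to the wall. If $w\cdot d=0$, then $w\cdot Y=w\cdot Y'$, and comparing variances gives $\sum_id_iw_i^2=0$. The choice $w=d_je_i-d_ie_j$ yields

$$d_id_j(d_i+d_j)=0\qquad(1\leqslant i<j\leqslant n).$$

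Any two nonzero coordinates of $d$ are therefore opposite. So $d$ is a multiple of some $e_i-e_j$ with $i,j\in I$, and both functions are graphic.

On the cell with zero supply, $\tilde c^*=-\tilde c(0)=0$. The finitely many gradients of $\tilde c^*$ are integrable, so $\tilde c^*(0)$ is integrable. Integrability of the value follows from $\theta_\mu(0)-\tilde c^*(0)\leqslant v(\mu,\tilde c)\leqslant0$.

Let $\mu\neq0$. On an upper level set of $\theta_\mu-\tilde c^*$, both terms are bounded. The bound on $\theta_\mu$ bounds $u$ below. For each $i$ some cell has $k_i\geqslant1$, and hence $Y_i>0$, so the bound on $\tilde c^*$ then bounds $u$ above. The upper level sets are thus compact. The same holds for $\theta_{\eta_\mu}-c^*$ when $\eta_\mu\neq0$. When $\eta_\mu=0$, the solution set $\{c^*=0\}$ is nonempty and satisfies $u_i\leqslant c(e_i)$.

In every case the objective is supermodular. Its maximizers form a nonempty closed lattice that is bounded above, and the one maximizing $\mathbf 1\cdot u$ is the largest. ∎

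We next describe a convex graphic function $\psi$ near a point $p$.

DEFINITIONS. For $A\subseteq I$, let $\chi_A\in R^n$ have coordinates $1_A(i)-1_A(0)$, and let

$$\rho(A)=\psi'(p;\chi_A)$$

be the directional derivative. For a quantity vector $z\in R^n$, put $z_0=-\mathbf 1\cdot z$ and $z(A)=\sum_{i\in A}z_i=z\cdot\chi_A$. A nonempty proper subset $A$ of $I$ is *bad* if either

$$0\notin A\ \text{ and }\ \rho(A)\leqslant0,\qquad\text{or}\qquad 0\in A\ \text{ and }\ \rho(A)<0 .$$

A *chain* is a nested family, possibly empty, of nonempty proper subsets of $I$.

For an ordering $\pi=(\pi_0,\dots,\pi_n)$ of $I$, let $W_\pi=\{w\mid w_{\pi_0}\geqslant\dots\geqslant w_{\pi_n}\}$, where $w_0=0$. Near $p$, the function $\psi$ is affine on $p+W_\pi$, with gradient $z^\pi$, say. Hence

$$\rho(A)=z^\pi(A)\quad\text{for every initial segment }A\text{ of }\pi. \tag{3}$$

Each $w\in W_\pi$ equals $\sum_{l<n}(w_{\pi_l}-w_{\pi_{l+1}})\chi_{\{\pi_0,\dots,\pi_l\}}$, so that

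$$\psi'(p;w)=\sum_{l<n}(w_{\pi_l}-w_{\pi_{l+1}})\,\rho(\{\pi_0,\dots,\pi_l\}). \tag{4}$$

Also $\rho$ is submodular, since $\rho(A\cup B)+\rho(A\cap B)=\psi'(p;\chi_A+\chi_B)\leqslant\rho(A)+\rho(B)$.

LEMMA 3. (a) *The point $p$ is the largest minimizer of $\psi$ if and only if no set is bad. In that case, if $\psi$ has integer gradients, then $\psi(p+w)\geqslant\psi(p)+\max_{i\in I}w_i$ for all $w$.*

(b) *Summing over all chains $\mathcal C$,*

$$1[\text{no set is bad}]=\sum_{\mathcal C}(-1)^{|\mathcal C|}\,1[\text{every member of }\mathcal C\text{ is bad}]. \tag{5}$$

PROOF. (a) If $A$ is bad, a short step along $\chi_A$ either lowers $\psi$ or reaches a larger point with the same value. Suppose no set is bad. In (4), the coefficients of the sets not containing $0$ add up to $\max_{i\in I}w_i$. Hence $\psi'(p;w)\geqslant0$, strictly unless $w\leqslant0$. With integer gradients, those sets have $\rho\geqslant1$. Both claims now follow from $\psi(p+w)\geqslant\psi(p)+\psi'(p;w)$.

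(b) If no set is bad, only the empty chain contributes. Otherwise let $\mathcal F$ be the family of bad sets. For small $\epsilon>0$, these are exactly the subsets of $I$ on which the submodular function $\rho_\epsilon(A)=\rho(A)-\epsilon\mathbf 1\cdot\chi_A$ is negative. Let $M\in\mathcal F$ minimize $\rho_\epsilon$. Then

$$\rho_\epsilon(A\cup M)\leqslant\rho_\epsilon(A)+\rho_\epsilon(M)-\rho_\epsilon(A\cap M)\leqslant\rho_\epsilon(A),$$

so $A\mapsto A\cup M$ maps $\mathcal F\cup\{\emptyset\}$ into $\mathcal F$.

Below, $A$ ranges over $\mathcal F\cup\{\emptyset\}$. Put $m(\emptyset)=1$. For $B\in\mathcal F$, let $m(B)$ be the sum of $(-1)^{|\mathcal C|}$ over the chains in $\mathcal F$ with largest member $B$. Deleting $B$ from these chains shows that $\sum_{A\subseteq B}m(A)=0$. For $B\in\mathcal F$ containing $M$, put $s(B)=\sum_{A\cup M=B}m(A)$. Then

$$\sum_{B'\in\mathcal F,\ M\subseteq B'\subseteq B}s(B')=\sum_{A\subseteq B}m(A)=0 .$$

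By induction every $s(B)$ vanishes. The right side of (5) is $\sum_Am(A)=\sum_Bs(B)=0$. ∎

Part (a) is the local optimality test of discrete convex analysis [8]. Part (b) is a form of the Brianchon–Gram relation, and its proof follows that of Weisner's theorem [12]. Its use here is that, by (3), each term of (5) depends on the gradient at a single price vector.

## 3. Sufficiency and Algorithms

Write $F(\mu)$ and $\tilde F(\mu)$ for the left and right sides of (1).

LEMMA 4. *Suppose Condition* G *holds, and let $\mu\neq0$ and $\nu$ be markets. The right derivatives of $F(\mu+t\nu)$ and $\tilde F(\mu+t\nu)$ at $t=0$ are $\mathbf E\,\theta_\nu(U(\mu))$ and $\mathbf E\,\theta_\nu(\tilde U(\mu))$ respectively. The first is finite.*

PROOF. Write $\eta=\eta_\mu$ and $U=U(\mu)$. The function $\psi=c^*-\theta_\eta$ is convex and graphic, with integer gradients. Since $\phi_{U+w}(a)\leqslant\phi_U(a)+\max_{i\in I}w_i$, Lemma 3(a) shows that $U$ remains optimal when one order is added. Thus

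$$v(\eta+\delta_a,c)-v(\eta,c)=\phi_U(a).$$

(For assignment problems this is the marginal interpretation of extreme prices in [6].) Passing from $\mu$ to $\mu+t\nu$ adds an independent Poisson process of intensity $t\nu$. As $|v|$ grows at most linearly with the number of orders, the event that two or more are added contributes $O(t^2)$. This gives the first derivative and its finiteness.

For the second, fix $\tilde c$ and write $\tilde U=\tilde U(\mu)$. Put $h(t)=v(\mu+t\nu,\tilde c)$, and let $u^t$ attain this value. Then

$$\theta_\nu(\tilde U)\leqslant\frac{h(t)-h(0)}t\leqslant\theta_\nu(u^t).$$

Because $\theta_\nu\leqslant0$, we also have $\theta_\mu(u^t)-\tilde c^*(u^t)\geqslant h(0)+t\theta_\nu(\tilde U)$. So as $t\downarrow0$ the points $u^t$ stay in a compact level set. Their limit points are optimal at $t=0$, and hence are at most $\tilde U$. Since $\theta_\nu$ is nondecreasing, the quotient tends to $\theta_\nu(\tilde U)$. It does so monotonically because $h$ is convex, and we may take expectations. ∎

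THEOREM 2 (SUFFICIENCY). *If $\tilde c$ satisfies Condition* G, *it is a surrogate for $c$. Further, $U(\mu)$ and $\tilde U(\mu)$ have the same distribution for every market $\mu\neq0$.*

PROOF. Suppose first that $\mu\neq0$ has finite support. Fix a point $p$ and a chain $\mathcal C$. We claim that the probability that all members of $\mathcal C$ are bad is the same for $\psi=c^*-\theta_{\eta_\mu}$ as for $\tilde\psi=\tilde c^*-\theta_\mu$.

Choose an ordering $\pi$ whose initial segments include the members of $\mathcal C$. By Lemma 2, all the functions involved are graphic with respect to one nonrandom set of hyperplanes. We can therefore read off their gradients at a nonrandom point $u$ near $p$ in the interior of $p+W_\pi$. Put

$$k=\nabla c^*(u),\qquad g=\nabla\theta_\mu(u),\qquad N=\nabla\theta_{\eta_\mu}(u),\qquad Y=\nabla\tilde c^*(u).$$

For $i\geqslant1$, the $N_i$ count orders in disjoint market areas, so they are independent Poisson variables with means $g_i$. The $Y_i$ are independent gamma variables with shapes $k_i$.

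Let $A_1\subset A_2\subset\cdots$ be the members of $\mathcal C$ that omit $0$, and let $B_1\subset B_2\subset\cdots$ be the complements of the others. By (3), the two events in question are

$$\{N(A_l)\geqslant k(A_l)\ \text{ and }\ N(B_m)<k(B_m)\ \text{ for all }l,m\},$$

$$\{Y(A_l)\leqslant g(A_l)\ \text{ and }\ Y(B_m)>g(B_m)\ \text{ for all }l,m\}.$$

The $A$'s are disjoint from the $B$'s, so each probability splits into two factors.

Let $\Pi$ be a unit Poisson process on the half-line, with arrival times $T_1<T_2<\cdots$ and $T_0=0$. Since the $A_l$ are nested, $(N(A_l))_l$ is distributed as $(\Pi(g(A_l)))_l$, and $(Y(A_l))_l$ as $(T_{k(A_l)})_l$. But

$$\Pi(t)\geqslant j\iff T_j\leqslant t .$$

Hence the first factors agree. The second factors agree in the same way, which proves the claim.

Taking expectations in (5) gives $\mathbf P(U(\mu)=p)=\mathbf P(\tilde U(\mu)=p)$ for all $p$. As $U(\mu)$ takes only countably many values, the two distributions coincide.

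Apply this to $s\mu$ for $s>0$. By Lemma 4, $F(s\mu)$ and $\tilde F(s\mu)$ have the same right derivative in $s$. Both vanish at $s=0$. Both are continuous on $s\geqslant0$: the first is given by its Poisson series, and the second is the mean of a continuous monotone function of $s$ with integrable values. So (1) holds for markets of finite support, and by Lemma 1 for all markets.

Finally let $\mu\neq0$ be arbitrary. Since $F=\tilde F$, Lemma 4 with $\nu=\delta_a$ gives

$$\mathbf E\,\phi_{U(\mu)}(a)=\mathbf E\,\phi_{\tilde U(\mu)}(a)\qquad\text{for all }a .$$

Differentiating from the right in the direction $\mathbf 1$ gives $\mathbf P(U(\mu)\geqslant-a)=\mathbf P(\tilde U(\mu)\geqslant-a)$. These probabilities determine the distributions. ∎

We now construct surrogates. Call $c$ *pooled* if there are finitely many unit suppliers $s$, with delivery charges $d_{is}\in R\cup\{+\infty\}$, such that

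$$c(z)=\min\Big\{\sum_{i,s}d_{is}y_{is}\ \Big|\ y\geqslant0,\ \sum_sy_{is}=z_i,\ \sum_iy_{is}\leqslant1\Big\}. \tag{6}$$

An infinite charge forbids the route. Equivalently,

$$c^*(u)=\sum_s\max_{1\leqslant i\leqslant n}(u_i-d_{is})_+ . \tag{7}$$

Every separable cost $\sum_ic_i(z_i)$ is pooled: the $j$th unit at plant $i$ has its own supplier, who charges $c_i(j)-c_i(j-1)$. For a pooled cost the Poisson problem is a network flow problem with integer capacities, so no order need be split.

COROLLARY 1. *If $c$ is pooled, replacing the unit capacities in* (6) *by independent exponential variables $\xi_s$ of mean one gives a surrogate.*

PROOF. The new conjugate is (7) with its $s$th term multiplied by $\xi_s$. On a cell each term of (7) is affine, with gradient $e_i$ for some $i\in I$. For $i\geqslant1$, exactly $k_i$ terms have gradient $e_i$. Condition G follows. ∎

The equality of expected costs in Corollary 1 is the Poisson counterpart of Xu's identity, with suppliers in the role of targets. It also parallels Postnikov's rule [10] for passing from the volume of a sum of simplices to a count of lattice points. That rule replaces powers by rising factorials, which are the moments of gamma variables.

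Condition G constrains the supply only one price vector at a time, so there are other surrogates. For a separable cost, one random number per plant is enough. Let $Q(j,\omega)$ be the $\omega$-quantile of the gamma distribution of shape $j$. Let $k_i^-(t)$ and $k_i^+(t)$ count the units at plant $i$ whose marginal cost is less than $t$ and at most $t$, respectively.

COROLLARY 2. *Let $c$ be separable, and let $\omega_1,\dots,\omega_n$ be independent and uniform on $(0,1)$.*

(a) *Moving each breakpoint $j=0,1,\dots$ of $c_i$ to $Q(j,\omega_i)$, with the slopes unchanged, gives a surrogate.*

(b) *Suppose $\mu\neq0$ and ties have measure zero, so that $g=\nabla\theta_\mu$ gives the demands of the market areas* [13, Lemma 3]. *Let $U=U(\mu)$ and $0<\alpha_i<\beta_i<1$. Then, with probability at least $\prod_i(\beta_i-\alpha_i)$,*

$$Q(k_i^-(U_i),\alpha_i)\leqslant g_i(U)\leqslant Q(k_i^+(U_i),\beta_i)\qquad\text{for all }i. \tag{8}$$

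PROOF. Since $Q(j,\omega)$ increases with $j$, the construction defines a cost. On a cell with supply $k$ its supply is $(Q(k_i,\omega_i))_i$, so Condition G holds.

The event (8) depends only on $U$, so by Theorem 2 we may replace $U$ by $\tilde U$. The optimality condition $g(\tilde U)\in\partial\tilde c^*(\tilde U)$ reads

$$Q(k_i^-(\tilde U_i),\omega_i)\leqslant g_i(\tilde U)\leqslant Q(k_i^+(\tilde U_i),\omega_i).$$

Hence (8) holds whenever $\alpha_i\leqslant\omega_i\leqslant\beta_i$ for all $i$. ∎

Part (a) gives an exact simulation method. One draws $n$ uniform numbers and finds the largest solution of the $n$-dimensional problem (D). The result has the law of the prices in the Poisson problem, however many orders that problem contains.

Part (b) applies when the areas have been computed from observed orders and $\mu$ is unknown. If marginal costs are strictly increasing, each $k_i^\pm(U_i)$ is within one of the optimal production at plant $i$. Up to this one unit, (8) gives Garwood's confidence limits [4] for independent Poisson means. They remain valid even though the areas and production levels were optimized on the same data.

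## 4. Nonseparable Costs and an Example

By Theorem 1 and Lemma 2, a cost with a surrogate must have a graphic conjugate. Under strict convexity much more is forced.

Call $c$ *strict* if $c(k)+c(k')>2c((k+k')/2)$ whenever $k\neq k'$ are integer points of its domain with an integer midpoint. This holds if the values of $c$ at integer points come from a strictly convex function.

THEOREM 3 (STRICT COSTS). *A strict cost satisfying Assumption* A *has a surrogate if and only if it is pooled.*

PROOF. Corollary 1 gives one direction. Suppose $\tilde c$ is a surrogate, so that Condition G and Lemma 2 apply. Fix $p$, and define $\rho$ and $z^\pi$ from $\psi=c^*$. Write $Ai$ for $A\cup\{i\}$. For distinct $i,j,l\in I\setminus A$, put

$$\ell_{ij}(A)=\rho(Ai)+\rho(Aj)-\rho(A)-\rho(Aij),\qquad \tau_{ijl}(A)=\ell_{ij}(A)-\ell_{ij}(Al).$$

Then $\ell\geqslant0$, and $\tau_{ijl}$ is symmetric in its three indices. Suppose $\pi$ lists $A$, then $i$, then $j$, and let $\pi'$ interchange $i$ and $j$. By (3),

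$$z^\pi-z^{\pi'}=\ell_{ij}(A)(e_i-e_j). \tag{9}$$

The $z^\pi$ are integer points of the convex set $\partial c^*(p)$, on which $c$ is affine. Strictness therefore gives $\ell_{ij}(A)\in\{0,1\}$. Define $\tilde\ell\geqslant0$ and $\tilde\tau$ in the same way from $\tilde c^*$. By (3) and Condition G, their means are $\ell$ and $\tau$.

*Step 1: $\tau\geqslant0$.* Suppose $\tau_{ijl}(A)=-1$. Then $\ell(A)=0$ for each of the three pairs in $\{i,j,l\}$, so $\tilde\ell(A)=0$ almost surely for these pairs. Hence $\tilde\ell_{ij}(Al)$, $\tilde\ell_{il}(Aj)$ and $\tilde\ell_{jl}(Ai)$ all equal $\xi=-\tilde\tau_{ijl}(A)$, which has mean one.

Consider the six orderings that list $A$ in a fixed order, then $i,j,l$ in any order, then the rest in a fixed order. By (9) applied to $\tilde c^*$, the gradient depends only on which $m\in\{i,j,l\}$ comes last. It has the form $X-\xi e_m$ for one random vector $X$. Both $X$ and $\xi$ have finite variances, since these gradients do.

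Put $x=\mathbf EX$ and $w=(1,2,\dots,n)$, so that $w\cdot e_m=m$ for all $m\in I$. Condition G gives

$$\operatorname{Var}(w\cdot X-m\xi)=\sum_{r=1}^nr^2x_r-m^2\qquad\text{for }m=i,j,l .$$

Two quadratics in $m$ that agree at three points are identical. So $\operatorname{Var}\xi=-1$, which is impossible.

*Step 2: if $\ell_{ij}(Al)=\ell_{ij}(Am)=1$ with $l\neq m$, then $\ell_{ij}(Alm)=1$.* Suppose not. Step 1 gives $\ell_{ij}(A)=1$, so

$$\tau_{ijl}(A)-\tau_{ijl}(Am)=-1 .$$

This fourth difference of $\rho$ is symmetric in $i,j,l,m$, and every $\tau$ is $0$ or $1$. Hence $\tau_{ijl}(Am)=1$ under every permutation of the four indices. It follows that $\ell_{ij}(Am)=\ell_{ij}(A)=1$ under every permutation.

Now reverse the order of $i,j,l$ immediately after $A$, by three interchanges. By (9), the first and last gradients differ by

$$(e_i-e_j)+(e_i-e_l)+(e_j-e_l)=2(e_i-e_l).$$

This contradicts strictness.

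By Step 1, the family $\{A\mid\ell_{ij}(A)=1\}$ is closed under taking subsets. By Step 2 and induction on size, it is either empty or consists of all subsets of one set. Consequently, at every $p$,

$$\sum_{A\subseteq J}(-1)^{|A|}\ell_{ij}(A)\geqslant0\qquad\text{for all }J\subseteq I\setminus\{i,j\}. \tag{10}$$

*Step 3: construction of the suppliers.* The total supply $K=\mathbf 1\cdot\nabla c^*$ does not change across a hyperplane $u_i-u_j=\text{constant}$ with $i,j\geqslant1$. So there is a finite set $D\subset R$ such that $K$, where defined, is constant on each box cut out by the hyperplanes $u_i=t$, $t\in D$. Since $K$ is integer valued and vanishes at very negative prices, we can write

$$K(u)=\sum_dy_d\,\big(1-1[u_i<d_i\text{ for all }i]\big)$$

with integers $y_d$. Here $d$ ranges over the points of $(D\cup\{+\infty\})^n$ with at least one finite coordinate.

Fix $d$, and let $J$ index its finite coordinates. Take $p_i=d_i$ for $i\in J$ and $p_i>\max D$ otherwise. For $A\subseteq J$, let $K_A$ be the value of $K$ near $p$ where $u_i>p_i$ on $A$ and $u_i<p_i$ on $J\setminus A$. Inclusion–exclusion gives

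$$y_d=-\sum_{A\subseteq J}(-1)^{|A|}K_A .$$

An ordering that lists $A$ and then $0$ shows that $K_A=\rho(A)-\rho(A0)$. For $j\in J\setminus A$ we therefore have $K_{Aj}-K_A=\ell_{0j}(A)$. Fixing $j\in J$ and using (10),

$$y_d=\sum_{A\subseteq J\setminus\{j\}}(-1)^{|A|}\ell_{0j}(A)\geqslant0 .$$

Finally, for almost every $u$,

$$c^*(u)=\int_0^\infty K(u-t\mathbf 1)\,dt=\sum_dy_d\max_{1\leqslant i\leqslant n}(u_i-d_i)_+ .$$

By continuity the two ends agree everywhere. This is (7), with $y_d$ suppliers whose charges are $d$. ∎

The expansion in Step 3 corresponds to the representation of substitutes by positive and negative bids in [2]. In that language, Steps 1 and 2 show that a strict cost with a surrogate has no negative bids.

Even very simple shared costs are excluded. Let $c(k)=k_1^2+k_1k_2+k_2^2$ on $\{0,\dots,M\}^2$, where $M\geqslant1$. This describes two plants with quadratic costs and a common input whose cost is also quadratic. At $p=(2,2)$ the optimal supplies are $(1,0)$, $(0,1)$ and $(1,1)$, so $\tau_{012}(\emptyset)=-1$. By Step 1 there is no surrogate.

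Without strictness, Condition G remains necessary and sufficient, but we have no simpler general test. The following example shows that Theorem 3 then fails, and that the answer can depend on the value of a beta probability.

Let $n\geqslant2$ plants have capacity $h$ each and joint capacity $H$, where $h<H<2h$ are integers. Thus $c=0$ on $\{z\mid0\leqslant z_i\leqslant h,\ \mathbf 1\cdot z\leqslant H\}$, and $c=\infty$ elsewhere. Let $B$ have the beta distribution with parameters $(h,H-h)$, and put $q=\mathbf P(B<\frac12)$.

THEOREM 4 (SHARED CAPACITY). *This cost has a surrogate if and only if $nq\leqslant1$.*

PROOF. The supplies on the cells are $0$, the vectors $he_i$, and the vectors $he_i+(H-h)e_j$ for $i\neq j$. Call the last cell $(i,j)$. On it $u_i>u_j>0$, and all other prices are below $u_j$.

Suppose a surrogate exists, with gradient $Y^{ij}$ on cell $(i,j)$. The cells $(i,j)$ and $(i,l)$ share a wall, so $Y^{ij}-Y^{il}$ is a multiple of $e_j-e_l$. Likewise $Y^{ij}-Y^{ji}$ is a nonnegative multiple of $e_i-e_j$. Hence all the $Y^{ij}$ have the same coordinate sum $T$, the ratio $B_i=Y^{ij}_i/T$ does not depend on $j$, and

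$$B_i+B_j\geqslant1\qquad(i\neq j). \tag{11}$$

By Condition G, each $B_i$ is distributed as $B$. The $n$ events $\{B_i<\frac12\}$ are disjoint, so $nq\leqslant1$.

Conversely, suppose $nq\leqslant1$. The density of $B$ at $1-x$, divided by its density at $x$, is $((1-x)/x)^{2h-H}$. This decreases in $x$, and hence so does $\mathbf P(B\geqslant1-x)/\mathbf P(B\leqslant x)$. At $x=\frac12$ the latter ratio is $(1-q)/q\geqslant n-1$. Therefore

$$\mathbf P(B\geqslant1-x)\geqslant(n-1)\,\mathbf P(B\leqslant x)\qquad(0<x\leqslant\tfrac12). \tag{12}$$

Let $Q_B$ be the quantile function of $B$. Choose a plant $r$ uniformly, and independently choose $s$ uniformly in $(0,1/n)$. Set

$$B_r=Q_B(s),\qquad B_j=Q_B(1-(n-1)s)\quad(j\neq r).$$

Each $B_i$ is distributed as $B$. For $j\neq r$ we have $B_j\geqslant Q_B(1/n)\geqslant\frac12$. If $B_r<\frac12$, then (12) gives $B_j\geqslant1-B_r$. So (11) holds.

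Let $T$ be an independent gamma variable of shape $H$. Put $\tilde c=0$ on $\{z\mid0\leqslant z_i\leqslant TB_i,\ \mathbf 1\cdot z\leqslant T\}$, and $\tilde c=\infty$ elsewhere. By (11), its supplies on the three kinds of cell are $0$, $TB_ie_i$ and $TB_ie_i+T(1-B_i)e_j$. The variables $TB_i$ and $T(1-B_i)$ are independent gamma variables with shapes $h$ and $H-h$. Condition G holds, and Theorem 2 applies. ∎

Take $h=3$ and $H=5$, so that $q=5/16$. Three such plants have a surrogate, and four do not. Yet the cost for three plants is not pooled. If it were, there would be five usable suppliers, each plant would reach three of them, and any two plants together would reach all five. The three pairs of suppliers missed by the plants would then be disjoint subsets of a set of five, which is impossible.
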